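\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathbb T}
\newcommand{\Xpf}{\mathbb X_{\rm pf}}
\newcommand{\Xsdp}{\mathbb X_{\rm sdp}}
\newcommand{\Xpoly}{\mathbb X_{\rm poly}}
\newcommand{\vmin}{\underline v}

\begin{document}

\title{Kirchhoff's Law for the Relaxation Gap\\ in Branch Flow Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the branch flow model with line shunts, the slack in the second-order cone
constraint is the same at both ends of a line. We show that this identity is
part of a conservation law. The square root of the slack is the magnitude of a
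flow that obeys Kirchhoff's current law, so it satisfies polygon inequalities
at every bus. On a radial network these inequalities describe exactly the
convex hull of the power flows, bus currents included, and every point of the
hull is the midpoint of two power flows. This gives a linear-size relaxation of
optimal power flow with an a priori error bound that depends on neither the
cost nor the shunts. On meshed networks we determine exactly when a gap can
circulate without appearing at any bus.
\end{abstract}

\section{Introduction}

The second-order cone programming (SOCP) relaxation \cite{Jabr,FL} of optimal
power flow (OPF) replaces the quadratic equation of the DistFlow model
\cite{BW} by an inequality on each line. Zhou and Low \cite{ZL} extend the
model to lines with shunts. Each line then has two inequalities, one at each
end, and \cite[Lemma 1]{ZL} observes that their slacks are equal whatever the
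shunts are. The lemma is used there to discard a redundant equation and in the
proof of exactness. We ask what happens to this slack when it reaches a bus.

The question bears on how wrong a relaxation can be. Sufficient conditions for
exactness on radial networks, such as those in \cite{FL,ZL,GLTL,Nick}, need a
monotone cost and either remove or tighten some operating limits; see
\cite{Dai,LP} for recent work. Without such conditions the relaxation can
create fictitious losses \cite{Chr,KDS}, and even feasibility is NP-hard
\cite{LGH}. The standard semidefinite programming (SDP) relaxation is no
tighter on a tree \cite{Bose}. The strengthenings closest to ours bound the
variables of one line at a time \cite{LV,GL,BV}. In particular \cite{LV} finds
the convex hull of the quadratic equation of a single line within its limits.
Discretization reaches any prescribed accuracy on a tree, at a size that grows
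with the accuracy \cite{Dv}.

In this note we show that the square root of the slack, which we call the
\emph{gap}, is the magnitude of a conserved flow (Lemma \ref{lem:flow}). The
resulting inequalities couple the lines at a bus and give the convex hull of
the equations of a whole radial network (Theorem \ref{thm:hull}). One linear
cut per bus then bounds the distance from every relaxed point to a true power
flow (Theorem \ref{thm:error}). After the voltage limits are tightened, the
remaining gap is asymptotically the smallest that any convex relaxation can
have (Theorem \ref{thm:tight} and Proposition \ref{prop:sharp}). Theorem
\ref{thm:mesh} treats networks with cycles. To our knowledge the inequalities
are new, and no such error bound is known for another relaxation of linear
size.

We consider single-phase networks only. The hull in Theorem \ref{thm:hull} is
taken before operating limits are imposed. With limits we prove error bounds,
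and we do not claim exactness.

\section{Background}

\noindent\emph{Notations.}
We write $\ii:=\sqrt{-1}$ and use $^*$ for conjugation. Inequalities between
real vectors hold entrywise. For $A,B\in\C^n$ let
$\langle A,B\rangle:=\sum_i A_iB_i^*$ and
$A\wedge B:=(A_iB_{i'}-A_{i'}B_i)_{i<i'}$. The product $\wedge$ is bilinear and
alternating, and Lagrange's identity states that
\begin{equation}
\|A\wedge B\|^2=\|A\|^2\|B\|^2-|\langle A,B\rangle|^2. \label{eq:lag}
\end{equation}

The network is a connected simple graph on buses $1,\dots,N$, $N\ge2$, with
slack bus $1$. A line $j\sim k$ has series admittance $y_{jk}=y_{kj}\neq0$,
impedance $z_{jk}:=1/y_{jk}$, and shunt admittances $y^m_{jk}$ and $y^m_{kj}$ at
its two ends. These are otherwise arbitrary complex numbers, so constant
impedance loads can be included in the shunts. With
$\alpha_{jk}:=1+z_{jk}y^m_{jk}$, the sending-end currents and the bus currents
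are
\begin{equation}
I_{jk}=y_{jk}(\alpha_{jk}V_j-V_k),\qquad I_j=\sum_{k:j\sim k}I_{jk}. \label{eq:ohm}
\end{equation}

Take the graph Laplacian with weights $|y_{jk}|$, delete its first row and
column, and call the inverse $R$. Let $\|g\|_R:=\sqrt{g^TRg}$. In a radial
network $j\to k$ means that $j$ is the parent of $k$ when the root is bus $1$,
and $\T_k$ is the set consisting of $k$ and its descendants. Then $R_{jl}$ is
the sum of $|z|$ over the lines common to the paths from bus $1$ to $j$ and to
$l$. Hence
\begin{equation}
(Rg)_j=\sum_{i\to k\,:\,j\in\T_k}|z_{ik}|\sum_{l\in\T_k}g_l,\qquad
\|g\|_R^2=\sum_{i\to k}|z_{ik}|\Big(\sum_{l\in\T_k}g_l\Big)^2. \label{eq:R}
\end{equation}

\vspace{0.1in}\noindent\textbf{Branch flow model with line shunts.}
The variables of \cite{ZL} are the injections $s_j$, the squared voltages
$v_j$, and the power $S_{jk}$ and squared current $\ell_{jk}$ at each end of
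each line. For all buses $j$ and all ordered pairs $j\sim k$ they satisfy
\begin{subequations}\label{eq:bfm}
\begin{align}
s_j&=\sum_{k:j\sim k}S_{jk},\qquad v_1=1, \label{eq:bfma}\\
|\alpha_{jk}|^2v_j-v_k&=2\re(\alpha_{jk}z_{jk}^*S_{jk})-|z_{jk}|^2\ell_{jk}, \label{eq:bfmb}\\
\alpha_{jk}^*v_j-z_{jk}^*S_{jk}&=(\alpha_{kj}^*v_k-z_{jk}^*S_{kj})^*, \label{eq:bfmc}
\end{align}
\end{subequations}
together with $v_j\ell_{jk}=|S_{jk}|^2$.

\vspace{0.1in}\noindent\textbf{SOCP relaxation.}
The relaxation requires only $v_j\ell_{jk}\ge|S_{jk}|^2$. Define the
\emph{line gap}
\[
\gamma_{jk}:=\sqrt{v_j\ell_{jk}-|S_{jk}|^2}.
\]
By \cite[Lemma 1]{ZL}, equations \eqref{eq:bfm} imply
$\gamma_{jk}=\gamma_{kj}$. The exactness theorem of \cite{ZL} shows that all
line gaps vanish at an optimum on a radial network. It assumes a monotone cost,
no lower bounds on injections and $\re\alpha_{jk}>0$, and its proof uses
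nonnegative series resistances and reactances.

Other relaxed points can have very large gaps. On a single line without shunts
and with $s_2=0$, every $v_2\in(0,1)$ is allowed, with
$\ell_{12}=\ell_{21}=(1-v_2)/|z_{12}|^2$ and $s_1=z_{12}\ell_{12}$. The gap and
the fictitious loss $|s_1|$ both diverge as the line gets shorter.

\section{Branch flow model with bus currents}

We add one variable $\ell_j$ per bus, representing $|I_j|^2$. From now on
$x:=(s,v,\ell,S)$, where $\ell$ collects both the $\ell_{jk}$ and the $\ell_j$.
Define the \emph{bus gaps}
\[
\gamma_j:=\sqrt{v_j\ell_j-|s_j|^2},\qquad \gamma:=(\gamma_2,\dots,\gamma_N).
\]

It is convenient to let voltages be vectors. Given $V_1,\dots,V_N\in\C^n$,
define currents in $\C^n$ by \eqref{eq:ohm} and define $x(V)$ by
\[
v_j=\|V_j\|^2,\quad \ell_{jk}=\|I_{jk}\|^2,\quad \ell_j=\|I_j\|^2,\quad
S_{jk}=\langle V_j,I_{jk}\rangle,\quad s_j=\langle V_j,I_j\rangle .
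\]
Let $\Xsdp$ be the set of all $x(V)$, for any $n$, with $\|V_1\|=1$ and all
$V_j\ne0$. Let $\Xpf$ be the subset obtained with $n=1$. Its points are the
\emph{power flows}. The point $x(V)$ is a linear function of the Gram matrix
$W_{jk}:=\langle V_j,V_k\rangle$. Thus $\Xsdp$ is the image of the matrices
$W\succeq0$ with $W_{11}=1$ and positive diagonal, and it is convex.

\begin{lemma}\label{lem:flow}
On any network, the vectors $\Phi_{jk}:=V_j\wedge I_{jk}$ and
$\Phi_j:=V_j\wedge I_j$ satisfy
\[
\Phi_{jk}=-y_{jk}\,V_j\wedge V_k=-\Phi_{kj},\qquad
\Phi_j=\sum_{k:j\sim k}\Phi_{jk},
\]
and their norms are the gaps $\gamma_{jk}$ and $\gamma_j$ of $x(V)$.
\end{lemma}
\begin{proof}
Substitute \eqref{eq:ohm} and use $V_j\wedge V_j=0$ and $y_{jk}=y_{kj}$. The
norms are given by \eqref{eq:lag}.
\end{proof}

Each coordinate of this identity is the classical reciprocity relation between
two states of a linear network \cite{PSD}. Its use here is that its norm is the
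relaxation gap. The gap is carried by a lossless flow whose sources are the
buses, and the shunts do not enter.

The vectors $-\Phi_j$ and $\Phi_{jk}$, $k\sim j$, sum to zero. Their lengths
therefore satisfy the \emph{polygon inequalities}
\begin{equation}
\gamma_j\le\sum_{k:j\sim k}\gamma_{jk},\qquad
\gamma_{jk}\le\gamma_j+\sum_{l:j\sim l,\ l\ne k}\gamma_{jl}
\quad\text{for each } k\sim j. \label{eq:poly}
\end{equation}
These involve only branch flow variables at bus $j$. We define
\[
\Xpoly:=\{x \mid \text{\eqref{eq:bfm} holds, and } v_j>0,\
v_j\ell_{jk}\ge|S_{jk}|^2,\ v_j\ell_j\ge|s_j|^2
\text{ and \eqref{eq:poly} hold at every bus}\}.
\]

\section{Convex hull and error bounds for radial networks}

The network is radial throughout this section. The theorems and Proposition
\ref{prop:sharp} are proved in Section \ref{sec:proofs}.

\subsection{Convex hull}

Both sides of each inequality in \eqref{eq:poly} are concave in $x$, so it is
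not apparent that $\Xpoly$ is convex. The first result shows that it is, and
that no further valid inequality exists.

\begin{theorem}\label{thm:hull}
For a radial network,
\[
\Xpoly=\Xsdp=\operatorname{conv}\Xpf
=\left\{\tfrac12(x^++x^-)\mid x^+,x^-\in\Xpf\right\}.
\]
\end{theorem}

The proof constructs $x^\pm$ from $x$ in one sweep from the root to the leaves.

\begin{corollary}\label{cor}
(a) For any set $Z$ of buses, the convex hull of the power flows with $s_j=0$
for $j\in Z$ is $\{x\in\Xpoly\mid \ell_j=0,\ j\in Z\}$.

(b) For every $x\in\Xpoly$ and every affine cost $f$ there is a power flow $x'$
such that $f(x')\le f(x)$, and $h(x')\le2h(x)$ for all affine functions $h$ that
are nonnegative on $\Xpf$.
\end{corollary}
\begin{proof}
For such $h$ we have $h(x^\pm)\le h(x^+)+h(x^-)=2h(x)$. For (b) take the cheaper
of $x^\pm$. For (a) take $h=\ell_j$ and note that, on $\Xpf$, $\ell_j=0$ is
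equivalent to $s_j=0$.
\end{proof}

For example, if $x$ respects current ratings at all line ends and buses, then
$x'$ respects all of them up to a factor $\sqrt2$, at any network size and
loading.

\begin{remark}
Theorem \ref{thm:hull} says that rank two suffices in the SDP relaxation. The
known rank bound is one plus the treewidth of the sparsity pattern of the
constraints \cite{MAL}. It gives two on a tree when bus currents are absent.
But $\ell_j$ couples all neighbors of $j$, so with bus currents that bound
exceeds the largest degree.
\qed
\end{remark}

\begin{remark}\label{rem:size}
The inequalities \eqref{eq:poly} can be imposed with $N-2$ Hermitian blocks of
order three. At a bus with one line they reduce to $\ell_j=\ell_{jk}$. At a bus
with two neighbors $k,l$ they hold if and only if, for some $J\in\C$,
\begin{equation}
\begin{bmatrix}v_j&S_{jk}&S_{jl}\\ S_{jk}^*&\ell_{jk}&J\\
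S_{jl}^*&J^*&\ell_{jl}\end{bmatrix}\succeq0,\qquad
\ell_j=\ell_{jk}+\ell_{jl}+2\re J. \label{eq:block}
\end{equation}
Indeed, put $\zeta:=v_jJ-S_{jk}^*S_{jl}$. By a Schur complement,
\eqref{eq:block} says that $|\zeta|\le\gamma_{jk}\gamma_{jl}$ and
$\gamma_j^2=\gamma_{jk}^2+\gamma_{jl}^2+2\re\zeta$. At a bus with $d>2$ lines,
add the lines one at a time, with an auxiliary squared current for each partial
sum. This cuts the polygon into $d-1$ triangles, each described by
\eqref{eq:block}.

The cone \eqref{eq:block}, with $J$ projected out, has no second-order cone
representation. Its section with real $S_{jk},S_{jl}$ is linearly isomorphic to
the cone of real positive semidefinite $3\times3$ matrices, which has none
\cite{Faw}.
\qed
\end{remark}

\subsection{An error bound for arbitrary costs}

On a tree a conserved flow is determined by its sources. The bus gaps therefore
control the entire error of a relaxed point.

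\begin{theorem}\label{thm:error}
Let $x\in\Xpoly$ satisfy $v_j\ge\vmin>0$ for all $j$. Put $\eta:=R\gamma/\vmin$
and $\eta_1:=0$. Then
\begin{equation}
\gamma_{jk}\le\sum_{l\in\T_k}\gamma_l\qquad\text{for all } j\to k. \label{eq:down}
\end{equation}
Moreover there are phasors $u\in\C^N$ with $u_1=1$ such that $\hat x:=x(u)$
satisfies, at every bus $j$,
\begin{equation}
0\le v_j-\hat v_j\le\eta_j^2v_j,\qquad
|s_j-\hat s_j|\le\eta_j(\gamma_j+\eta_j|s_j|),\qquad
0\le\ell_j-\hat\ell_j\le\frac{(\gamma_j+\eta_j|s_j|)^2}{v_j}, \label{eq:err}
\end{equation}
and the same bounds hold with $(S_{jk},\ell_{jk},\gamma_{jk})$ in place of
$(s_j,\ell_j,\gamma_j)$. In particular $x\in\Xpf$ if and only if $\gamma=0$.
\end{theorem}

A bus gap can be bounded using only the data of the device at that bus.
Consider the OPF problem
\begin{equation}
\min_x\ f(x)\quad\text{s.t.}\quad x\in\Xpf\cap\F \label{eq:opf}
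\end{equation}
under two assumptions:
\begin{itemize}
\item[B1] The cost $f$ is convex, and the set $\F$ of operating limits is closed
and convex.
\item[B2] For $j\neq1$, every $x\in\F$ satisfies $|s_j-c_j|\le r_j$ and
$a_j^2\le v_j\le b_j^2$, where $c_j\in\C$, $r_j\ge0$ and $0<a_j\le b_j$ are
given.
\end{itemize}
A fixed load has $r_j=0$. Let $\vmin:=\min(1,a_2^2,\dots,a_N^2)$, and for
$j\ne1$ let
\[
\sigma_j:=|c_j|+r_j,\qquad w_j:=\frac{b_j}{a_j}-1,\qquad
\rho_j:=r_j+\sigma_jw_j,\qquad \lambda_j:=\frac{c_j}{a_jb_j}.
\]
The \emph{polygon relaxation} of \eqref{eq:opf} minimizes $f$ over the set
$\F^0$ of points of $\Xpoly\cap\F$ that satisfy the linear cuts
\begin{equation}
\ell_j-2\re(\lambda_j^*s_j)+|\lambda_j|^2v_j\le\rho_j^2/b_j^2,\qquad j\ne1. \label{eq:cut}
\end{equation}
For a fixed load, \eqref{eq:cut} is the secant of $\ell_j=|c_j|^2/v_j$. It is
the analogue at a bus of the cut used on lines in \cite{LV}.

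\begin{lemma}\label{lem:cut}
The set $\F^0$ contains every feasible point of \eqref{eq:opf}, and
$\gamma\le\rho$ on $\F^0$.
\end{lemma}
\begin{proof}
The left side of \eqref{eq:cut} equals
$(\gamma_j^2+|s_j-\lambda_jv_j|^2)/v_j$. Since $v_j\le b_j^2$, this gives the
second claim. A feasible point of \eqref{eq:opf} has $\gamma_j=0$ and
\[
\frac{|s_j-\lambda_jv_j|}{\sqrt{v_j}}
\le\frac{r_j}{\sqrt{v_j}}+|c_j|\left|\frac1{\sqrt{v_j}}-\frac{\sqrt{v_j}}{a_jb_j}\right|
\le\frac{r_j}{a_j}+|c_j|\left(\frac1{a_j}-\frac1{b_j}\right)=\frac{\rho_j}{b_j}.
\qedhere
\]
\end{proof}

Hence \emph{every} point of the polygon relaxation satisfies \eqref{eq:down}
and \eqref{eq:err} with $\gamma$ replaced by the known vector $\rho$. The bound
does not depend on the cost, on the shunts, or on which limits bind.

\begin{remark}
Suppose the loads are fixed, the voltage limits are $0.95$ and $1.05$, and
$(R\sigma)_j\le0.1$ for all $j$. The last condition bounds the linearized
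voltage drop, computed with absolute values, by $10\%$. Then $w_j<0.1053$ and
$\eta_j<0.0117$. Every relaxed point is matched by a true power flow that has
the same slack injection, has no larger current anywhere, and serves each load
to within $0.14\%$. This holds for any number of buses.
\qed
\end{remark}

\subsection{Tightening the voltage limits}

The term $\sigma_jw_j$ in $\rho_j$ comes from the width of the voltage limits.
It can be reduced by the standard bound tightening procedure \cite{CHV,Dv},
applied to voltage magnitudes only. If $\F^t$ is nonempty, replace $a_j$ and
$b_j$ by the minimum and maximum of $\sqrt{v_j}$ over $\F^t$. Let $w^{t+1}$ and
$\rho^{t+1}$ be the resulting vectors, and obtain $\F^{t+1}$ from $\F^t$ by
adding the resulting cuts \eqref{eq:cut}. We set $\rho^0:=\rho$ and keep $\vmin$
at its initial value. Let $\Sigma:=\operatorname{diag}(\sigma)$, and let $q$ be
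the spectral radius of $2\Sigma R/\vmin$.

\begin{theorem}\label{thm:tight}
Suppose B1 and B2 hold and $q<1$. Then every $x\in\F^t$ satisfies
\begin{equation}
\Big(\sum_{j\to k}|z_{jk}|\gamma_{jk}^2\Big)^{1/2}\le\|\gamma\|_R
\le q^t\|\rho\|_R+\frac{\|r\|_R}{1-q}. \label{eq:tight}
\end{equation}
If $r=0$, then either $\F^t$ is empty for some $t$ and \eqref{eq:opf} is
infeasible, or the sets $\F^t$ shrink to a single point, which is the only
feasible point of \eqref{eq:opf}.
\end{theorem}

Fixed-point criteria for uniqueness such as \cite{BZ,WBLP} are stated in terms
of the inverse of the reduced admittance matrix. Shunts can make that inverse
arbitrarily large, whereas $q$ does not involve them. The next result shows
that the residual gap and the threshold in Theorem \ref{thm:tight} are both
unavoidable.

\begin{proposition}\label{prop:sharp}
(a) Let $\F$ be defined by the inequalities in B2 alone, with $a_j<1<b_j$.
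Multiply all series impedances by $\varepsilon$ and let $\varepsilon\to0$. On
every line $j\to k$, all points of $\F^1$ satisfy
$\gamma_{jk}\le\sum_{l\in\T_k}r_l+o(1)$. Every convex set containing the
feasible set of \eqref{eq:opf} contains a point with
$\gamma_{jk}=\sum_{l\in\T_k}r_l+o(1)$ on all lines.

(b) For every $q\in(1,2)$ there is a two-bus instance with $r=0$ and two
feasible points whose midpoint has a positive gap.
\end{proposition}

\section{General networks}

On a meshed network the flow $\Phi$ may circulate without any source. We now
determine when it does. We use the matrix $W$ of the SDP relaxation and its
first column $u_j:=W_{j1}$, which is the vector of voltage phasors when $W$ has
rank one. Define
\[
\tau(u):=\sum_{T}\ \prod_{j\sim k\text{ in }T}y_{jk}u_ju_k,
\]
where $T$ ranges over the spanning trees of the network.

\begin{theorem}\label{thm:mesh}
Let $u\in\C^N$ have $u_1=1$ and no zero entry.

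(a) A matrix $W\succeq0$ with first column $u$, rank at least two and $\gamma=0$
exists if and only if $\tau(u)=0$. For any line parameters such $u$ form a set
of measure zero, and this set is empty if and only if the network is radial.

(b) Suppose that, for some $\psi\in\mathbb R$ and $\kappa>0$,
\begin{equation}
\re\left(e^{\ii\psi}y_{jk}u_ju_k\right)\ge\kappa|y_{jk}|
\qquad\text{on every line}. \label{eq:sector}
\end{equation}
Let $x\in\Xsdp$ come from a matrix $W$ with first column $u$. Then
$\hat x:=x(u)$ satisfies \eqref{eq:err}, and its version for lines, with
$\eta_1:=0$ and $\eta_j:=\sqrt{R_{jj}}\,\|\gamma\|_R/\kappa$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:sector} can be enforced by valid linear constraints. Suppose
the angles of the series impedances lie in an interval of length $\varphi$.
Suppose the voltage angles of all buses are limited to an interval of length
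$\theta$ with center $\theta_0$, and that $\varphi+2\theta<\pi$. Impose
\[
|\angle u_j-\theta_0|\le\theta/2,\qquad
\re(e^{-\ii\theta_0}u_j)\ge\sqrt{\vmin}\,\cos(\theta/2).
\]
Then \eqref{eq:sector} holds with
$\kappa=\vmin\cos^2(\theta/2)\cos(\theta+\varphi/2)$. The cuts \eqref{eq:cut}
are still valid and still give $\gamma\le\rho$. We thus obtain an a priori error
bound on any topology, for all costs and shunts.

The constant $\pi$ cannot be increased. Suppose
$\chi:=\theta+\varphi/2\in(\pi/2,\pi)$. On a four-bus ring take $z_{12}=1$,
$z_{34}=e^{\ii\varphi}$, $z_{23}=z_{41}=-e^{\ii\varphi/2}\cos\chi$ and
$u=(1,1,e^{-\ii\theta},e^{-\ii\theta})$. Then $\tau(u)$ is a multiple of
$\sum_{\rm lines}z_{jk}/(u_ju_k)=1-2e^{\ii\chi}\cos\chi+e^{2\ii\chi}=0$.
\qed
\end{remark}

\section{Conclusion}

The equality of the gaps at the two ends of a line extends to a conservation
law on the whole network. On radial networks its polygon inequalities give the
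convex hull of the power flows (Theorem \ref{thm:hull}). They lead to a
relaxation whose error is bounded for all costs and shunts (Theorem
\ref{thm:error}) and whose gap, after tightening, is governed by the range of
the controllable injections (Theorem \ref{thm:tight}). On meshed networks a gap
without sources occurs exactly on the zero set of a spanning tree polynomial
(Theorem \ref{thm:mesh}).

\section{Appendix: Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:hull}}

Midpoints of power flows lie in $\operatorname{conv}\Xpf$, which is contained in
the convex set $\Xsdp$. Two inclusions remain.

\begin{proof}[Proof of $\Xsdp\subseteq\Xpoly$]
By \eqref{eq:ohm}, $V_k=\alpha_{jk}V_j-z_{jk}I_{jk}$. Taking squared norms gives
\eqref{eq:bfmb}. Taking the inner product with $V_j$ gives
$\langle V_j,V_k\rangle=\alpha_{jk}^*v_j-z_{jk}^*S_{jk}$, and \eqref{eq:bfmc}
follows from $\langle V_j,V_k\rangle=\langle V_k,V_j\rangle^*$. Equation
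\eqref{eq:bfma} is immediate. The cone constraints are Cauchy--Schwarz
inequalities, and \eqref{eq:poly} follows from Lemma \ref{lem:flow}.
\end{proof}

\begin{proof}[Proof that each $x\in\Xpoly$ is a midpoint of two power flows]
We use an elementary fact. If none of a finite list of nonnegative numbers
exceeds the sum of the others, then they are the moduli of complex numbers with
sum zero. To see this, set the largest aside and vary the phases of the rest.
With equal phases their sum has modulus at least the largest number. With
alternating signs, in decreasing order, its modulus is at most the largest
number. By continuity equality is attained.

We construct $V_j\in\C^2$ with $x(V)=x$, starting at $V_1:=(1,0)$ and moving
away from the root. On reaching bus $j$ we will have $\|V_j\|^2=v_j$. If $j$ has
a parent $i$, the current $I_{ji}$ given by \eqref{eq:ohm} will also satisfy
$\langle V_j,I_{ji}\rangle=S_{ji}$ and $\|I_{ji}\|^2=\ell_{ji}$.

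Choose a unit vector $e_j\perp V_j$. For $S,g\in\C$ let
\[
K(S,g):=\frac{S^*}{v_j}V_j+\frac{g}{\sqrt{v_j}}e_j,\qquad\text{so that}\qquad
\langle V_j,K(S,g)\rangle=S,\quad \|K(S,g)\|^2=\frac{|S|^2+|g|^2}{v_j}.
\]
The map $K$ is additive and onto $\C^2$. So if $j\ne1$, then
$I_{ji}=K(S_{ji},g_{ji})$ for some $g_{ji}$ with $|g_{ji}|=\gamma_{ji}$. By
\eqref{eq:poly} and the fact above, there are complex numbers with
\[
|g_{jk}|=\gamma_{jk}\ \ (k\sim j),\qquad |g_j|=\gamma_j,\qquad
g_j=\sum_{k:j\sim k}g_{jk}.
\]
After a common rotation we may assume that $g_{ji}$ is the number already
determined. For each child $k$ of $j$ set
\[
V_k:=\alpha_{jk}V_j-z_{jk}K(S_{jk},g_{jk}).
\]
Then \eqref{eq:ohm} gives $I_{jk}=K(S_{jk},g_{jk})$, and \eqref{eq:bfma} gives
$I_j=K(s_j,g_j)$. Hence $x(V)$ and $x$ agree in $S_{jk}$, $\ell_{jk}$, $s_j$ and
$\ell_j$.

Both points satisfy \eqref{eq:bfmb} and \eqref{eq:bfmc} in both directions of
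the line $j\sim k$. Since $z_{jk}\ne0$, these equations determine $v_k$, then
$S_{kj}$, then $\ell_{kj}$ from $(v_j,S_{jk},\ell_{jk})$. So the two points agree
in these entries too, and the construction continues at $k$. This proves
$x=x(V)$.

Write $V_j=(u_j,u_j')$. Since no $V_j$ is zero, for all but finitely many unit
complex numbers $\beta$ the phasors $V_j^\pm:=u_j\pm\beta u_j'$ are all nonzero.
They satisfy $V_1^\pm=1$ and
\[
\tfrac12\left(V_j^+(V_k^+)^*+V_j^-(V_k^-)^*\right)=\langle V_j,V_k\rangle .
\]
As $x(V)$ is linear in the Gram matrix, $x=\frac12(x(V^+)+x(V^-))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:error}}

For nonzero $A,B\in\C^n$ let $\delta(A,B):=\|A\wedge B\|/(\|A\|\|B\|)$. By
\eqref{eq:lag}, $\sqrt2\,\delta(A,B)$ is the Frobenius distance between the
orthogonal projections onto $\C A$ and $\C B$. Hence $\delta$ satisfies the
triangle inequality. We round $W$ to its first column, as is customary for SDP
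relaxations.

\begin{lemma}\label{lem:round}
On any network let $x=x(V)\in\Xsdp$ and $u_j:=\langle V_j,V_1\rangle$. If
$\delta(V_1,V_j)\le\eta_j$, then $\hat x:=x(u)$ satisfies \eqref{eq:err}, and its
version for lines, at bus $j$.
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto $V_1^\perp$. Then
$V_j=u_jV_1+PV_j$ and $\|PV_j\|=\delta(V_1,V_j)\sqrt{v_j}\le\eta_j\sqrt{v_j}$.
The current at bus $j$ produced by $u$ is $\langle I_j,V_1\rangle$, because
\eqref{eq:ohm} is linear. Therefore
\[
v_j-\hat v_j=\|PV_j\|^2,\qquad s_j-\hat s_j=\langle PV_j,PI_j\rangle,\qquad
\ell_j-\hat\ell_j=\|PI_j\|^2 .
\]
The vector $I_j-(s_j^*/v_j)V_j$ has norm $\gamma_j/\sqrt{v_j}$, so
$\|PI_j\|\le(\gamma_j+\eta_j|s_j|)/\sqrt{v_j}$. This proves \eqref{eq:err}. The
same argument applies to $I_{jk}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
By Theorem \ref{thm:hull}, $x=x(V)$ for some $V$. For $j\to k$, sum the identity
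for $\Phi_l$ in Lemma \ref{lem:flow} over $l\in\T_k$. The lines inside $\T_k$
cancel, leaving $\Phi_{kj}=\sum_{l\in\T_k}\Phi_l$. Taking norms gives
\eqref{eq:down}. Lemma \ref{lem:flow} also gives
\[
\delta(V_j,V_k)=\frac{|z_{jk}|\gamma_{jk}}{\sqrt{v_jv_k}}
\le\frac{|z_{jk}|}{\vmin}\sum_{l\in\T_k}\gamma_l .
\]
Summing along paths from the root and using \eqref{eq:R} gives
$\delta(V_1,V_j)\le\eta_j$ for all $j$, so Lemma \ref{lem:round} applies. If
$\gamma=0$, then all line gaps vanish by \eqref{eq:down}, $\gamma_1=0$ by
\eqref{eq:poly}, and $x=\hat x\in\Xpf$. The converse is clear.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tight}}

\begin{proof}
Each $\F^t$ is convex. It is closed because $v_j\ge\vmin$ on it, and bounded
because $|W_{jk}|^2\le v_jv_k$. By Lemma \ref{lem:cut} and induction, it contains
the feasible set of \eqref{eq:opf}, and $\gamma\le\rho^t$ on it.

We claim that $w^{t+1}\le2R\rho^t/\vmin$. Take $x(V),x(V')\in\F^t$ and put
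$p_j:=\|V_j\|$ and $p_j':=\|V_j'\|$. Their midpoint lies in $\F^t$ and equals
$x(U)$, where $U_j:=(V_j,V_j')/\sqrt2$. By \eqref{eq:lag} and the
Cauchy--Schwarz inequality,
\[
4\|U_j\wedge U_k\|^2\ge(p_j^2+p_j'^2)(p_k^2+p_k'^2)-(p_jp_k+p_j'p_k')^2
=(p_jp_k'-p_kp_j')^2 .
\]
Applying Lemma \ref{lem:flow} and \eqref{eq:down} to the midpoint gives, for
$j\to k$,
\begin{equation}
|p_jp_k'-p_kp_j'|\le2|z_{jk}|\sum_{l\in\T_k}\rho_l^t. \label{eq:cross}
\end{equation}
Let $m_j:=\min(p_j,p_j')$ and $\omega_j:=\max(p_j,p_j')/m_j-1$. If
$(p_j-p_j')(p_k-p_k')\ge0$, the left side of \eqref{eq:cross} equals
$m_jm_k|\omega_j-\omega_k|$. Otherwise it equals
$m_jm_k(\omega_j+\omega_k+\omega_j\omega_k)$. In both cases it is at least
$\vmin|\omega_j-\omega_k|$. Since $\omega_1=0$, summing along the path to $j$
gives $\omega_j\le2(R\rho^t)_j/\vmin$. Choosing the two points to minimize and
maximize $v_j$ over $\F^t$ proves the claim.

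It follows that
\begin{equation}
\rho^{t+1}\le r+(2/\vmin)\,\Sigma R\rho^t. \label{eq:rec}
\end{equation}
By \eqref{eq:R} the norm $\|\cdot\|_R$ is monotone on nonnegative vectors. The
norm it induces on $\Sigma R$ is the spectral norm of the symmetric matrix
$R^{1/2}\Sigma R^{1/2}$, which is the spectral radius of $\Sigma R$. Hence
$\|\rho^{t+1}\|_R\le\|r\|_R+q\|\rho^t\|_R$. This gives the second inequality in
\eqref{eq:tight}. The first follows from \eqref{eq:down} and \eqref{eq:R}.

Now let $r=0$. If some $\F^t$ is empty, then \eqref{eq:opf} is infeasible.
Otherwise $\bigcap_t\F^t$ is nonempty by compactness. Its points have
$\gamma=0$, so by Theorem \ref{thm:error} it is the feasible set of
\eqref{eq:opf}. Let $x(V)$ and $x(V')$ be two of its points, with scalar
voltages and $V_1=V_1'=1$. Their midpoint also belongs to it and so has no line
gaps. By Lemma \ref{lem:flow} the nonzero vectors $(V_j,V_j')$ at adjacent buses
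are parallel. They are therefore all parallel to $(1,1)$, and $V=V'$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
(a) Since $R=O(\varepsilon)$ and $\rho^0$ does not depend on $\varepsilon$,
\eqref{eq:rec} gives $\rho^1\le r+O(\varepsilon)$. The upper bound follows from
\eqref{eq:down}.

For prescribed $s_2,\dots,s_N$ the power flow equations read, in terms of the
unscaled admittances,
\[
\sum_{k:j\sim k}y_{jk}(V_j-V_k)
=\varepsilon\Big((s_j/V_j)^*-\sum_{k:j\sim k}y^m_{jk}V_j\Big),\qquad j\ne1 .
\]
With $V_1=1$, the left side is an invertible affine function of
$(V_2,\dots,V_N)$ because the network is a tree. By the implicit function
theorem there is a solution with all $V_j\to1$ as $\varepsilon\to0$. Let $V$ and
$V'$ be these solutions for $s=c+r$ and $s=c-r$. Both are feasible for small
$\varepsilon$.

For $j\to k$, the current $I_{jk}$ equals $-\sum_{l\in\T_k}I_l$ plus shunt
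currents, and the shunt currents have the same limits for $V$ and $V'$. Hence
$I_{jk}'-I_{jk}\to2\sum_{l\in\T_k}r_l$. By Lemma \ref{lem:flow} the midpoint of
$x(V)$ and $x(V')$ has
$\gamma_{jk}=\frac12|V_jI_{jk}'-V_j'I_{jk}|\to\sum_{l\in\T_k}r_l$.

(b) Let $\mu:=q/2$, $z_{12}=\ii$, $y^m_{12}=0$, $y^m_{21}=\ii\mu$,
$c_2=-\ii\mu$, $a_2=1$ and $b_2=\mu/(1-\mu)>1$. Then $2\Sigma R/\vmin=q$. For
real $V_2$ the equation $s_2=c_2$ is $(1-\mu)V_2^2-V_2+\mu=0$, whose roots are
$a_2$ and $b_2$. The midpoint of the two power flows has
$\gamma_{12}=(b_2-a_2)/2>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mesh}}

\begin{proof}
Let $W$ be the Gram matrix of $V$ and have first column $u$. As in the classical
ground state substitution for Schr\"odinger operators, write
$V_j=u_j(V_1+\xi_j)$, where $\xi_j\perp V_1$ and $\xi_1=0$. By Lemma
\ref{lem:flow},
\[
\Phi_j=V_1\wedge\phi_j-\sum_{k:j\sim k}y_{jk}u_ju_k\,\xi_j\wedge\xi_k,\qquad
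\text{where}\quad\phi_j:=\sum_{k:j\sim k}y_{jk}u_ju_k(\xi_j-\xi_k).
\]
The two terms of $\Phi_j$ are orthogonal, so $\|\phi_j\|\le\gamma_j$. When
$V_j\in\C^2$ the second term vanishes and $\|\phi_j\|=\gamma_j$.

(a) The map $(\xi_j)_{j\ne1}\mapsto(\phi_j)_{j\ne1}$ is given by the reduced
Laplacian with weights $y_{jk}u_ju_k$. By the matrix-tree theorem its
determinant is $\tau(u)$. If $\tau(u)\ne0$ and $\gamma=0$, then $\xi=0$ and $W$
has rank one. If $\tau(u)=0$, take a nonzero null vector $(\nu_j)_{j\ne1}$, put
$\nu_1:=0$, and let $V_j:=u_j(1,\nu_j)$. The Gram matrix has first column $u$,
rank two and $\gamma=0$.

On a tree $\tau$ is a nonzero monomial, so it has no zero with nonzero entries.
Suppose the network has a cycle, and give the line $j\sim k$ the weight
$2^j+2^k$. These weights are distinct, so the heaviest and the lightest spanning
trees are unique. They differ because there is more than one spanning tree. The
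weight of a tree depends only on its degree sequence, that is, on its monomial
in $\tau$. So these two trees contribute distinct monomials that no other tree
cancels. As $\tau$ is homogeneous, this remains true after setting $u_1=1$.

Thus $\tau$ is not identically zero, and its zero set has measure zero. If it
had no zero with all entries nonzero, then by the Nullstellensatz it would
divide a power of $u_2\cdots u_N$ and be a monomial, which it is not.

(b) Let $E:=\sum_{\rm lines}|y_{jk}|\,\|\xi_j-\xi_k\|^2$ and
$m:=(\|\xi_2\|,\dots,\|\xi_N\|)$. The reverse triangle inequality gives
$m^TR^{-1}m\le E$. Summation by parts gives
\[
\sum_{j\ne1}\langle\phi_j,\xi_j\rangle
=\sum_{\rm lines}y_{jk}u_ju_k\|\xi_j-\xi_k\|^2 .
\]
Multiply by $e^{\ii\psi}$ and take real parts. By \eqref{eq:sector} and the
Cauchy--Schwarz inequality,
\[
\kappa E\le\gamma^Tm\le\|\gamma\|_R\sqrt{m^TR^{-1}m}\le\|\gamma\|_R\sqrt E .
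\]
Hence $\sqrt E\le\|\gamma\|_R/\kappa$, and
$m_j\le\sqrt{R_{jj}}\sqrt{m^TR^{-1}m}\le\eta_j$. Since
$\delta(V_1,V_j)=m_j/\sqrt{1+m_j^2}\le m_j$, Lemma \ref{lem:round} completes the
proof.
\end{proof}

\end{document}
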